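# The Nested Entropic Value-at-Risk Beyond the Entropic Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested Entropic Value-at-Risk in continuous time was introduced for losses with all exponential moments, where it leads to the g-expectation with driver $\sqrt{2\beta}\,|z|$. The construction stays finite for many more losses. In a Brownian filtration and for a positive risk rate, we determine its value whenever it is finite and the negative part of the loss is square integrable. The driver is in general a Huber function. Its threshold is a process that measures how heavy a tail can build up in an arbitrarily short time.

For nonnegative running costs of gradient diffusions with a confining drift of superlinear polynomial growth, this process is constant and equals the relative form bound of the cost, provided that the cost is bounded near the initial state. The Hamilton–Jacobi–Bellman equation for bounded drift control changes accordingly. We also show that the continuous-time limit can lose time consistency.

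**Keywords:** Entropic Value-at-Risk, Nested risk measures, Backward stochastic differential equations, Form bounds

**Classification:** 91G70, 60H30, 93E20

## 1 Introduction

This paper asks what the nested Entropic Value-at-Risk measures when a loss has some, but not all, exponential moments. Pichler and Schlotter (2020) construct this risk measure by composing conditional Entropic Values-at-Risk at the levels $\beta\,\Delta t$ and taking the infimum over all partitions. They work on the entropic space
$$E:=\{Y:\ \mathbb E\,e^{\ell|Y|}<\infty\text{ for all }\ell>0\},$$
and for regular Itô processes they arrive at the g-expectation with driver $\sqrt{2\beta}\,|z|$. Their Example 20 shows that lognormal losses have infinite risk. Between these cases lie the losses with exponential tails, such as quadratic costs, inverse-square penalties and the energy of a stabilizing feedback. For them both the nested risk and the g-expectation are finite, and one expects the two to agree.

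In general they do not. Take a constant $\beta>0$ and
$$\mathrm dX_t=-X_t^3\,\mathrm dt+\mathrm dW_t,\qquad X_0=0,\qquad Y=\frac12\int_0^TX_t^6\,\mathrm dt .$$
As $T\downarrow0$, the g-expectation of $Y$ is $O(T^4)$, whereas its nested Entropic Value-at-Risk is $\beta T+O(T^4)$.

Our main result, Theorem 7, accounts for the difference exactly. It applies in a Brownian filtration to every loss with finite nested risk and square integrable negative part, and it needs no Markov structure or smoothness. The driver is the function of Huber (1964),
$$g_\theta(t,z):=\begin{cases}\theta\,\beta(t)+\dfrac{|z|^2}{2\theta}&\text{if }|z|<\theta\sqrt{2\beta(t)},\\[2mm] \sqrt{2\beta(t)}\,|z|&\text{otherwise,}\end{cases}\tag{1}$$
where $\theta$ is a process determined by the loss, which we call its *local tail scale*. The local tail scale vanishes on $E$. For a class of gradient diffusions, Theorem 14 identifies it with the relative form bound of the running cost. In this way Hardy's constant enters the risk of an inverse-square cost.

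The driver $g_0$ is the $\kappa$-ignorance model of Chen and Epstein (2002). Limits of nested risk measures are studied by Stadje (2010) in a random walk setting. Pichler and Schlotter (2021) treat families of risk measures dominated by an $L^p$ norm and find only multiples of $|z|$ as drivers. Fuhrmann et al. (2026) obtain general convex Hamiltonians from transport penalties, for bounded continuous payoffs. In these results the driver depends on the one-period risk measures and not on the loss. The dependence found here, to our knowledge for the first time, cannot be seen on bounded losses.

The mechanism has static precursors. Ahmadi-Javid and Pichler (2017) describe the spaces on which the Entropic Value-at-Risk is finite. Under an entropy constraint, a worst case may fail to exist (Breuer and Csiszár, 2016), and singular terms appear in entropy and utility problems on Orlicz spaces (Léonard and Najim, 2002; Biagini and Frittelli, 2008). We determine how much of this effect survives when the entropy budget is tied to infinitesimal periods. The computation for diffusions adapts the theory of instantaneous blow-up due to Baras and Goldstein (1984) and Cabré and Martel (1999); see Canale et al. (2017) for Kolmogorov operators.

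**Outline of the paper.** Section 2 defines the local tail scale, and Section 3 proves the representation. Section 4 evaluates the local tail scale for Itô processes and gives a counterexample to time consistency. Section 5 treats a control problem. One analytic lemma is proved in the appendix.

## 2 Notation and preliminaries

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $W$ be a $d$-dimensional Brownian motion such that every local martingale is a constant plus a stochastic integral with respect to $W$. The Wiener space is the main example. The risk rate $\beta\colon[0,T]\to(0,\infty)$ is Borel and Riemann integrable, and we put $\bar B:=T\sup\beta$. Losses belong to
$$\mathcal L:=\{Y\colon\Omega\to(-\infty,\infty]\ \text{measurable}:\ Y^-\in L^2\}.$$
The letter $C$ denotes constants that may change from line to line.

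### 2.1 Conditional EV@R and tail scales

**Definition 1.** For $Y\in\mathcal L$ and $b>0$, the conditional *Entropic Value-at-Risk* and the conditional *tail scale* are
$$\mathrm{EV@R}_b(Y\mid\mathcal F_s):=\inf_{\lambda>0}\lambda\left(b+\log\mathbb E[e^{Y/\lambda}\mid\mathcal F_s]\right),\tag{2}$$
$$\tau(Y\mid\mathcal F_s):=\inf\{\lambda>0:\ \mathbb E[e^{Y/\lambda}\mid\mathcal F_s]<\infty\}.$$
Both infima may be restricted to rational $\lambda$. We omit $\mathcal F_s$ when $s=0$.

The quantity (2) is at least $\mathbb E[Y\mid\mathcal F_s]$, and it is finite exactly where the tail scale is finite. The tail scale is monotone, positively homogeneous and, by Hölder's inequality, subadditive. It vanishes on $E$ and on finite $\mathcal F_s$-measurable variables. Moreover, $\tau(Y\mid\mathcal F_s)\le\tau(Y)$.

Call $D\ge0$ a *density given $\mathcal F_s$* if $\mathbb E[D\mid\mathcal F_s]=1$. We use the entropy inequality
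$$\mathbb E[DY\mid\mathcal F_s]\le\lambda\left(\mathbb E[D\log D\mid\mathcal F_s]+\log\mathbb E[e^{Y/\lambda}\mid\mathcal F_s]\right).\tag{3}$$

*Remark 2.* If $Y_k\in\mathcal L$ are bounded above and increase to $Y$, then their values (2) increase to that of $Y$. Indeed, the functions minimized in (2) extend continuously to $\lambda=0$ by the conditional essential supremum. They increase with $k$ and are at least $\lambda b+\mathbb E[Y_1\mid\mathcal F_s]$, so their minima converge by compactness.

The dual formula of Ahmadi-Javid (2012),
$$\mathrm{EV@R}_b(Y\mid\mathcal F_s)=\operatorname{ess\,sup}\left\{\mathbb E[DY\mid\mathcal F_s]:\ D\text{ a density given }\mathcal F_s,\ \mathbb E[D\log D\mid\mathcal F_s]\le b\right\},\tag{4}$$
therefore extends from bounded $Y$ to all $Y$ that are bounded below. If (4) is finite, pasting along $\mathcal F_s$-measurable events gives $\varepsilon$-optimal densities. By Jensen's inequality, these can be taken $\mathcal F_u$-measurable when $Y$ is.

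### 2.2 Nesting and the local tail scale

To a partition $\mathcal P=\{0=t_0<\dots<t_n=T\}$ we attach the levels $b_i:=\Delta t_i\sup_{[t_i,t_{i+1})}\beta$.

**Definition 3** (Nested Entropic Value-at-Risk). For $Y\in\mathcal L$ set
$$V_T^{\mathcal P}:=Y,\qquad V^{\mathcal P}_{t_i}:=\mathrm{EV@R}_{b_i}(V^{\mathcal P}_{t_{i+1}}\mid\mathcal F_{t_i}),\qquad V_t:=\operatorname*{ess\,inf}_{\mathcal P\ni t}V_t^{\mathcal P}.\tag{5}$$
We write $V_t=\mathrm{nEV@R}^{t:T}(Y\mid\mathcal F_t)$ and use the same notation for other terminal times.

Since (2) increases with $b$, this is Definition 13 of Pichler and Schlotter (2020) without the restriction $Y\in E$. All variables in (5) dominate the corresponding conditional expectations of $Y$ and hence belong to $\mathcal L$.

Define the predictable step process
$$\theta^{\mathcal P}_t:=\tau(V^{\mathcal P}_{t_{i+1}}\mid\mathcal F_{t_i}),\qquad t\in(t_i,t_{i+1}].$$
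If $V_0^{\mathcal P}<\infty$, forward induction shows that all $V^{\mathcal P}_{t_i}$ and $\theta^{\mathcal P}$ are finite almost surely.

**Lemma 4** (Refinement). *For $s\le r\le u$ in $\mathcal P$ and $\lambda>0$,*
$$\mathbb E[e^{V_r^{\mathcal P}/\lambda}\mid\mathcal F_s]\le\exp\Big(\sum_{r\le t_i<u}b_i\Big)\,\mathbb E[e^{V_u^{\mathcal P}/\lambda}\mid\mathcal F_s].\tag{6}$$
*Further, $\theta^{\mathcal P}\le\tau(Y)$. If $\mathcal P'\supset\mathcal P$, then $V^{\mathcal P'}_t\le V_t^{\mathcal P}$ for $t\in\mathcal P$, and $\theta^{\mathcal P'}\le\theta^{\mathcal P}$.*

*Proof.* As in Pichler and Schlotter (2020, Theorem 12), we use the same multiplier at every stage. By (2),
$$e^{V^{\mathcal P}_{t_i}/\lambda}\le e^{b_i}\,\mathbb E[e^{V^{\mathcal P}_{t_{i+1}}/\lambda}\mid\mathcal F_{t_i}],$$
and iteration gives (6). The choice $s=0$, $u=T$ gives $\theta^{\mathcal P}\le\tau(Y)$.

Let $s<u$ be consecutive points of $\mathcal P$, and assume inductively that $V_u^{\mathcal P'}\le V_u^{\mathcal P}$. The levels of $\mathcal P'$ in $[s,u)$ sum to at most the level $b$ of $\mathcal P$ on this interval. For $r\in\mathcal P'\cap[s,u]$, (6) therefore yields
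$$\mathbb E[e^{V_r^{\mathcal P'}/\lambda}\mid\mathcal F_s]\le e^{b}\,\mathbb E[e^{V_u^{\mathcal P}/\lambda}\mid\mathcal F_s].$$
With $r=s$ this gives $V_s^{\mathcal P'}\le V_s^{\mathcal P}$. For $r>s$, let $r'$ be the point of $\mathcal P'$ preceding $r$. Wherever the right side is finite, $\mathbb E[e^{V_r^{\mathcal P'}/\lambda}\mid\mathcal F_{r'}]$ is finite almost surely. Hence $\theta^{\mathcal P'}\le\theta^{\mathcal P}$. □

**Definition 5** (Local tail scale). The *local tail scale* of $Y\in\mathcal L$ is the predictable process
$$\theta^Y:=\operatorname*{ess\,inf}_{\mathcal P}\theta^{\mathcal P},$$
where the essential infimum refers to $\mathrm dt\otimes P$.

By Lemma 4, the families defining $V_t$ and $\theta^Y$ are directed downwards. Each essential infimum is thus a decreasing limit along a sequence of refinements, which may start from any given partition.

### 2.3 Drifts

Let $\mathcal Q$ be the set of predictable processes $q$ with $\frac12|q_t|^2\le\beta(t)$. Let $P^q$ be the Girsanov measure under which $W-\int q\,\mathrm dt$ is a Brownian motion, with expectation $\mathbb E^q$. For a finite predictable $\theta\ge0$ and an $\mathcal F_u$-measurable $\xi\in\mathcal L$, put
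$$G^\theta_{s:u}(\xi):=\operatorname*{ess\,sup}_{q\in\mathcal Q}\mathbb E^q\left[\xi+\int_s^u\theta_t\Big(\beta(t)-\frac{|q_t|^2}2\Big)\mathrm dt\;\middle|\;\mathcal F_s\right].\tag{7}$$
On $L^2$, $G^0$ is the g-expectation with driver $g_0$.

Drifts can be pasted along events and in time. The family in (7) is therefore directed upwards, and monotone convergence gives
$$G^\theta_{s:r}\big(G^\theta_{r:u}(\xi)\big)=G^\theta_{s:u}(\xi),\qquad s\le r\le u.\tag{8}$$
The conditional densities of the measures $P^q$ have uniformly bounded second moments. For finite $\xi'\ge\xi$ and $\theta'\ge\theta$, the Cauchy–Schwarz inequality thus gives
$$G^{\theta'}_{s:u}(\xi')\le G^\theta_{s:u}(\xi)+C\;\mathbb E\left[\Big(\xi'-\xi+\int_s^u(\theta'_t-\theta_t)\,\mathrm dt\Big)^2\;\middle|\;\mathcal F_s\right]^{1/2}.\tag{9}$$

## 3 The nested risk in continuous time

We begin with an upper bound on a single interval. Nearly optimal densities in (4) have weak limit points, but the expected loss need not converge along them. It becomes upper semicontinuous once a suitable multiple of the entropy is subtracted.

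**Lemma 6.** *Let $s<u$ and let $\xi\in\mathcal L$ be $\mathcal F_u$-measurable. If $\vartheta$ is finite and $\mathcal F_s$-measurable with $\tau(\xi\mid\mathcal F_s)\le\vartheta$, then*
$$\mathrm{nEV@R}^{s:u}(\xi\mid\mathcal F_s)\le G^\vartheta_{s:u}(\xi).$$

*Proof.* By (9) we may replace $\xi$ by $\xi\vee(-k)$, so after adding a constant we assume $\xi\ge0$. On $\{\vartheta<\lambda\}$ we have $G^\lambda_{s:u}\le G^\vartheta_{s:u}+(\lambda-\vartheta)\bar B$. It is therefore enough to prove the bound $G^\lambda_{s:u}(\xi)$ on this event for each rational $\lambda$. The event is covered by the sets $A_k:=\{\mathbb E[e^{\xi/\lambda}\mid\mathcal F_s]\le k\}$, and replacing $\xi$ by $\xi\mathbb 1_{A_k}$ changes neither side on $A_k$.

We may thus assume $\mathbb E\,e^{\xi/\lambda}<\infty$, and we must show that
$$R:=\mathrm{nEV@R}^{s:u}(\xi\mid\mathcal F_s)\le G^\lambda_{s:u}(\xi).$$

*Step 1: a limiting density.* Fix $\varepsilon>0$. For a partition $\mathcal P$ of $[s,u]$ with $n$ intervals, choose at stage $i$ an $\mathcal F_{t_{i+1}}$-measurable density $D_i$ that is $\varepsilon/n$-optimal in (4). The product $D^{\mathcal P}:=\prod_iD_i$ is a density given $\mathcal F_s$, and
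$$\mathbb E[D^{\mathcal P}\xi\mid\mathcal F_s]\ge R-\varepsilon,\qquad \mathbb E[D^{\mathcal P}\log D^{\mathcal P}\mid\mathcal F_s]\le B^{\mathcal P}:=\sum_ib_i\le\bar B.\tag{10}$$
Direct the partitions by inclusion, so that $B^{\mathcal P}\to\int_s^u\beta$. The densities are uniformly integrable. Hence a subnet converges weakly in $L^1$ to a density $D$ given $\mathcal F_s$, and $\mathbb E\,D\log D\le\bar B$.

Along this subnet, $\mathbb E\,D^{\mathcal P}\zeta\to\mathbb E\,D\zeta$ for every $\zeta\in E$. To see this, put $\zeta_k:=|\zeta|\mathbb 1_{\{|\zeta|>k\}}$. By (3), both $\mathbb E\,D^{\mathcal P}\zeta_k$ and $\mathbb E\,D\zeta_k$ are at most $\mu(\bar B+\log\mathbb E\,e^{\zeta_k/\mu})$. This bound vanishes if we let first $k\to\infty$ and then $\mu\downarrow0$.

*Step 2: the limit has an admissible drift.* Let $e$ be a unit vector. Optimizing (3) for a Gaussian variable gives
$$\mathbb E[D_i\;e\cdot(W_{t_{i+1}}-W_{t_i})\mid\mathcal F_{t_i}]\le\sqrt{2b_i\Delta t_i}.$$
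Fix $s\le r<r'\le u$ and $A\in\mathcal F_r$. For partitions containing $r$ and $r'$ it follows that
$$\mathbb E[\mathbb 1_AD^{\mathcal P}\,e\cdot(W_{r'}-W_r)]\le\mathbb E[\mathbb 1_AD^{\mathcal P}]\sum_{r\le t_i<r'}\sqrt{2b_i\Delta t_i}.$$
The sum is an upper Darboux sum of $\sqrt{2\beta}$. Write
$$L_t:=\mathbb E[D\mid\mathcal F_t]=1+\int_s^tK_r\cdot\mathrm dW_r .$$
Passing to the limit shows that $L_t\big(e\cdot(W_t-W_s)-\int_s^t\sqrt{2\beta}\big)$ is a supermartingale on $[s,u]$. By Itô's formula its drift is $e\cdot K_t-\sqrt{2\beta(t)}\,L_t$, which must be nonpositive.

Letting $e$ run through a countable dense set gives $|K|\le\sqrt{2\beta}\,L$ almost everywhere. Thus $\mathrm dL=L\,q\cdot\mathrm dW$ with $q:=\mathbb 1_{\{L>0\}}K/L\in\mathcal Q$, extended by zero outside $(s,u]$. In particular,
$$\mathbb E[D\log D\mid\mathcal F_s]=\mathbb E^q\Big[\int_s^u\tfrac12|q_t|^2\,\mathrm dt\;\Big|\;\mathcal F_s\Big].$$

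*Step 3: semicontinuity.* Let $A\in\mathcal F_s$. The function $x\mapsto x\xi-\lambda x\log x$ is concave and continuous on $[0,\infty)$, and it is bounded above by the integrable variable $\lambda e^{\xi/\lambda-1}$. By Fatou's lemma, its integral over $A$ is norm upper semicontinuous on the positive cone of $L^1$. By concavity it is also weakly upper semicontinuous. From (10),
$$\mathbb E[\mathbb 1_A(R-\varepsilon)]\le\mathbb E\big[\mathbb 1_A(D^{\mathcal P}\xi-\lambda D^{\mathcal P}\log D^{\mathcal P})\big]+\lambda B^{\mathcal P}P(A).$$
In the limit, Step 2 gives
$$\mathbb E[\mathbb 1_A(R-\varepsilon)]\le\mathbb E\left[\mathbb 1_A\,\mathbb E^q\Big[\xi+\lambda\int_s^u\big(\beta(t)-\tfrac12|q_t|^2\big)\mathrm dt\;\Big|\;\mathcal F_s\Big]\right]\le\mathbb E[\mathbb 1_AG^\lambda_{s:u}(\xi)].$$
As $A$ and $\varepsilon$ are arbitrary, the lemma follows. □

**Theorem 7** (Representation). *Let $Y\in\mathcal L$ satisfy $\mathrm{nEV@R}^{0:T}(Y)<\infty$, and let $\theta=\theta^Y$. Then $\theta$ is finite, and for every $t\in[0,T]$*
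$$\mathrm{nEV@R}^{t:T}(Y\mid\mathcal F_t)=\operatorname*{ess\,sup}_{q\in\mathcal Q}\mathbb E^q\left[Y+\int_t^T\theta_s\Big(\beta(s)-\frac{|q_s|^2}2\Big)\mathrm ds\;\middle|\;\mathcal F_t\right].\tag{11}$$
*The hypothesis holds in particular if $\tau(Y)<\infty$. In that case $\theta\le\tau(Y)$, and (11) is the first component of the unique square integrable solution of*
$$V_t=Y+\int_t^Tg_{\theta_s}(s,Z_s)\,\mathrm ds-\int_t^TZ_s\cdot\mathrm dW_s.\tag{12}$$

*Proof.* By Lemma 4 there is a partition $\mathcal P_0\ni t$ with $V_0^{\mathcal P_0}<\infty$. Hence $\theta\le\theta^{\mathcal P_0}<\infty$. Let $\mathcal P\supset\mathcal P_0$.

*Lower bound.* Let $q\in\mathcal Q$. Its conditional entropy on the $i$-th interval is
$$H_i:=\mathbb E^q\Big[\int_{t_i}^{t_{i+1}}\tfrac12|q_s|^2\,\mathrm ds\;\Big|\;\mathcal F_{t_i}\Big]\le b_i.$$
By (3),
$$\lambda\left(b_i+\log\mathbb E[e^{V^{\mathcal P}_{t_{i+1}}/\lambda}\mid\mathcal F_{t_i}]\right)\ge\mathbb E^q[V^{\mathcal P}_{t_{i+1}}\mid\mathcal F_{t_i}]+\lambda(b_i-H_i).$$
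The left side is infinite for $\lambda<\theta^{\mathcal P}_{t_{i+1}}$. We minimize over $\lambda$ and use $b_i\ge\int_{t_i}^{t_{i+1}}\beta$ and $\theta^{\mathcal P}\ge\theta$ to obtain
$$V^{\mathcal P}_{t_i}\ge\mathbb E^q\left[V^{\mathcal P}_{t_{i+1}}+\int_{t_i}^{t_{i+1}}\theta_s\big(\beta(s)-\tfrac12|q_s|^2\big)\mathrm ds\;\middle|\;\mathcal F_{t_i}\right].$$
Iterating and then optimizing over $q$ and $\mathcal P$ gives $V_t\ge G^\theta_{t:T}(Y)$.

*Upper bound.* Let $s<u$ be consecutive points of $\mathcal P$. Choose refinements $\mathcal P_n\supset\mathcal P$ with $V_u^{\mathcal P_n}\downarrow V_u$. Every partition of $[s,u]$ can be joined to $\mathcal P_n\cap[u,T]$, and $\tau(V_u^{\mathcal P_n}\mid\mathcal F_s)\le\theta_u^{\mathcal P}$. Lemma 6 therefore gives
$$V_s\le\mathrm{nEV@R}^{s:u}(V_u^{\mathcal P_n}\mid\mathcal F_s)\le G^{\theta^{\mathcal P}}_{s:u}(V_u^{\mathcal P_n}).$$
The differences $V_u^{\mathcal P_n}-V_u$ are dominated by $V_u^{\mathcal P}+\mathbb E[Y^-\mid\mathcal F_u]$, which has a finite second moment given $\mathcal F_s$. By (9) and conditional dominated convergence,
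$$V_s\le G^{\theta^{\mathcal P}}_{s:u}(V_u).$$
By (8), this inequality extends to all $s<u$ in $\mathcal P$.

Now let $s<u$ be consecutive points of $\mathcal P_0$, and let $\mathcal P$ run through refinements with $\theta^{\mathcal P}\downarrow\theta$. On $(s,u]$ these processes are bounded by the finite $\mathcal F_s$-measurable variable $\theta_u^{\mathcal P_0}$. A second use of (9) gives $V_s\le G^\theta_{s:u}(V_u)$. Applying (8) along $\mathcal P_0$ completes the proof of (11).

*The backward equation.* If $\tau(Y)<\infty$, then $Y\in L^2$, the trivial partition has finite value, and $\theta\le\tau(Y)$ by Lemma 4. Elementary maximization shows that
$$g_\theta(t,z)=\max_{|q|^2\le2\beta(t)}\left\{q\cdot z+\theta\big(\beta(t)-\tfrac12|q|^2\big)\right\}.$$
The driver is thus uniformly Lipschitz in $z$ and bounded at $z=0$, so (12) has a unique square integrable solution (Pardoux and Peng, 1990). Taking conditional expectations under $P^q$ shows that this solution dominates each expectation in (11). Equality holds for the maximizer $q_s=Z_s/\max\{\theta_s,|Z_s|/\sqrt{2\beta(s)}\}$, where $0/0:=0$. □

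*Remark 8.* Formula (11) describes an adversary who receives the entropy budget $\beta\,\mathrm dt$. The part $\frac12|q|^2\mathrm dt$ buys a drift. The rest is spent on events whose probability vanishes in the limit, and it earns $\theta$ per unit of entropy. Although $g_\theta$ is not positively homogeneous in $z$, the risk measure is positively homogeneous, because $\theta^Y$ scales with $Y$.

**Corollary 9** (Comparison with the g-expectation). *Let $Y\in\mathcal L$ with $\tau(Y)<\infty$, and let $Z^0$ be the second component of the solution of (12) with driver $g_0$.*

(i) *We have $\mathrm{nEV@R}^{0:T}(Y)\ge G^0_{0:T}(Y)$. Equality holds if and only if $\theta^Y\sqrt{2\beta}\le|Z^0|$ almost everywhere. In particular, it holds on all of $E$.*

(ii) *Equality holds for $Y+\xi$ for every bounded $\xi$ if and only if $\theta^Y=0$.*

(iii) *As $k\to\infty$, $\mathrm{nEV@R}^{0:T}(Y\wedge k)$ converges to $G^0_{0:T}(Y)$.*

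*Proof.* We have $g_\theta\ge g_0$, with equality exactly for $|z|\ge\theta\sqrt{2\beta}$. So (i) follows from the strict comparison theorem (El Karoui et al., 1997, Theorem 2.2).

Adding a bounded $\xi$ changes each $V_t^{\mathcal P}$ by at most $\|\xi\|_\infty$, hence $\theta^{Y+\xi}=\theta^Y$. This gives one direction of (ii). For the other, choose bounded $\xi_k$ with $Y+\xi_k\to0$ in $L^2$. Then $G^0_{0:T}(Y+\xi_k)\to0$. On the other hand, $q=0$ in (11) bounds the lower limit of the nested risks from below by $\mathbb E\int_0^T\theta^Y_t\beta(t)\,\mathrm dt$.

Finally, (iii) follows from $\tau(Y\wedge k)=0$ and (9). □

On a fixed partition, the risk of $Y\wedge k$ increases to that of $Y$ by Remark 2. Truncating the loss and refining the partition therefore fail to commute whenever the inequality in (i) is strict.

## 4 Itô processes and the local tail scale

### 4.1 Two contrasting cases

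An exponential tail alone does not change the driver. The tail must be able to build up in an arbitrarily short time.

**Proposition 10.** *Let $M=\int\sigma\cdot\mathrm dW$ with $\sigma$ bounded and predictable, and suppose that $|Y|\le C(1+\max_{t\le T}M_t^2)$. Then $\tau(Y)<\infty$ and $\theta^Y=0$.*

*Proof.* Put $M^*_{s,u}:=\max_{t\in[s,u]}|M_t-M_s|$. The exponential martingale inequality gives
$$P(M^*_{s,u}>r\mid\mathcal F_s)\le2\exp\left(-\frac{r^2}{2\|\sigma\|_\infty^2(u-s)}\right).$$
In particular, $\tau(Y)<\infty$. Let $s<u$ be consecutive points of $\mathcal P$. For a large fixed $\lambda$, the same bound and (6) give
$$V_u^{\mathcal P}\le\lambda\big(\bar B+\log\mathbb E[e^{Y/\lambda}\mid\mathcal F_u]\big)\le C\big(1+(M^*_{0,s})^2+(M^*_{s,u})^2\big),$$
with $C$ independent of $\mathcal P$. Hence $\theta^{\mathcal P}\le C\max_i\Delta t_i$. □

To apply the proposition, let $0<p\le2$ and let $X$ be an Itô process. Suppose that its drift is bounded by $C(1+|X|)$ and its squared volatility by $C(1+|X|)^{2-p}$. Then $(1+|X|^2)^{p/4}$ has bounded volatility and a drift bounded by a multiple of itself. By Gronwall's lemma, the proposition covers every loss with $|Y|\le C(1+\max_t|X_t|^p)$. So the driver $g_0$ remains correct for quadratic costs under bounded volatility, and for linear costs of square-root diffusions.

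**Example 11** (Strict local martingales). Let $S>0$ be a continuous local martingale with $\mathbb E[S_u\mid\mathcal F_s]<S_s$ almost surely for all $s<u$. The reciprocal of a three-dimensional Bessel process is an example. Then $Y=\log\max_{t\le T}S_t$ has $\theta^Y\equiv1$.

Indeed, $P(\max_tS_t>r)\le S_0/r$ gives $\tau(Y)\le1$. Conversely, $e^{V_u^{\mathcal P}}\ge\max_{t\le u}S_t$. This maximum has infinite expectation given $\mathcal F_s$ almost surely. Otherwise $S$ would be a true martingale on $[s,u]$ on some $\mathcal F_s$-measurable event of positive probability.

### 4.2 Running costs and form bounds

We turn to the diffusion
$$\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\mathrm dW_t,\qquad X_0=x.\tag{13}$$

**Assumption 12** (Superlinear confinement). *The potential $U$ belongs to $C^2(\mathbb R^d)$, and there are $m>1$ and $C>0$ such that for all $y$*
$$y\cdot\nabla U(y)\ge C^{-1}|y|^{m+1}-C,\qquad|\nabla U(y)|+|\Delta U(y)|\le C(1+|y|^m).$$

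Under this assumption (13) has a unique global strong solution. We write $\mathbb E_y$ for the expectation when $X_0=y$, and put $w:=\frac12(|\nabla U|^2-\Delta U)$. By Girsanov's theorem and Itô's formula, the law of $X$ on $[0,h]$ has the density
$$\exp\Big(U(y)-U(B_h)-\int_0^hw(B_t)\,\mathrm dt\Big)\tag{14}$$
with respect to the law of $B=y+W$.

Introduce the quadratic form
$$\mathcal N(\varphi):=\frac12\int\big(|\nabla\varphi|^2+|\nabla U|^2\varphi^2\big)\,\mathrm dy .$$
The *relative form bound* of a Borel function $c\colon\mathbb R^d\to[0,\infty)$ is
$$a(c):=\inf\Big\{a\ge0:\ \text{for some }C,\ \int c\,\varphi^2\le a\,\mathcal N(\varphi)+C\int\varphi^2\ \text{ for all }\varphi\in C_c^\infty\Big\},$$
with $\inf\emptyset=\infty$.

The next lemma is the version of the Cabré–Martel alternative that we need. Its threshold does not depend on the horizon.

**Lemma 13.** *Under Assumption 12, let $h,\lambda>0$ and $f(y):=\mathbb E_y\exp\big(\frac1\lambda\int_0^hc(X_t)\,\mathrm dt\big)$.*

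(i) *If $\lambda<a(c)$, then $f(y)=\infty$ for every $y$.*

(ii) *If $\lambda>a(c)$ and $c$ is bounded near $y$, then $f(y)<\infty$.*

The proof is given in the appendix.

**Theorem 14** (The threshold is the form bound). *Let $X$ solve (13) under Assumption 12, let $c\ge0$ be Borel and bounded near $x$, and let*
$$Y=\int_0^Tc(X_t)\,\mathrm dt+\xi,\qquad\xi\in E.$$
*Then $\mathrm{nEV@R}^{0:T}(Y)$ is finite if and only if $a(c)<\infty$. In that case $\theta^Y\equiv a(c)$, and the nested risk solves (12) with driver $g_{a(c)}$.*

*Proof.* Lemmas 4 and 13(ii) give $\theta^{\mathcal P}\le\tau(Y)\le a(c)$. For consecutive points $s<u$ of $\mathcal P$,
$$V_u^{\mathcal P}\ge\mathbb E[Y\mid\mathcal F_u]\ge\int_s^uc(X_t)\,\mathrm dt+\mathbb E[\xi\mid\mathcal F_u].$$
The last term lies in $E$ and does not affect the tail scale. The Markov property and Lemma 13(i) thus give $\theta^{\mathcal P}\ge a(c)$.

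Hence $\theta^{\mathcal P}\equiv a(c)$ for every partition. If $a(c)=\infty$, every $V_0^{\mathcal P}$ is infinite. Otherwise Theorem 7 applies. □

**Example 15** (Feedback energy). Suppose that $c$ is locally bounded and $2c/|\nabla U|^2\to\kappa<\infty$ at infinity. Then $a(c)=\kappa$. The upper bound is immediate, and the lower bound follows by translating a fixed test function to infinity. In particular, the energy $\frac12\int_0^T|\nabla U(X_t)|^2\mathrm dt$ of the stabilizing feedback has local tail scale $1$.

The example in the introduction corresponds to $U(y)=y^4/4$ and $x=0$. By (11),
$$\beta T\le\mathrm{nEV@R}^{0:T}(Y)\le\beta T+G^0_{0:T}(Y).$$
For $T\le1$ the density (14) is uniformly bounded. Therefore (9) and Brownian scaling give $G^0_{0:T}(Y)\le C\|Y\|_2=O(T^4)$.

**Example 16** (Inverse-square cost). Let $d\ge3$, $x\ne0$ and $c(y)=|y|^{-2}\mathbb 1_{\{0<|y|<r\}}$ with $r>0$. Hardy's inequality
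$$\int\frac{\varphi^2}{|y|^2}\le\frac4{(d-2)^2}\int|\nabla\varphi|^2$$
is sharp. Concentrating nearly optimal test functions at the origin makes the terms without gradient negligible, so
$$a(c)=\frac8{(d-2)^2}.$$
The nested risk of $\int_0^Tc(X_t)\,\mathrm dt$ is therefore at least $8(d-2)^{-2}\int_0^T\beta$. This holds however small $r$ is and however far from the origin the process starts.

### 4.3 Loss of time consistency

For $Y\in E$ we have $V_t\in E$ by (6). Theorem 7 and (8) then give the recursion $V_0=\mathrm{nEV@R}^{0:t}(V_t)$, on which dynamic programming rests. The recursion also holds on every partition containing $t$. Outside $E$ it can fail in the limit.

**Proposition 17.** *Let $d=1$, $T=2$ and $\beta\equiv8$. There is a loss $Y$ with $\tau(|Y|)\le1$ such that*
$$\mathrm{nEV@R}^{0:1}\big(\mathrm{nEV@R}^{1:2}(Y\mid\mathcal F_1)\big)\le4<7\le\mathrm{nEV@R}^{0:2}(Y).$$

*Proof.* Let $X$ be the diffusion from the introduction, and put $N:=\lceil\frac12\int_0^1X_t^6\,\mathrm dt\rceil$. Then $N\ge1$ almost surely, and $\tau(N)=1$ by Lemma 13. Let $\sigma_n$ equal $n$ on the intervals $[1+j/n,\,1+j/n+n^{-3}]$, $0\le j<n$, and zero elsewhere. Then $\int\sigma_n^2=1$ and $\int\sigma_n=1/n$. Define
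$$\xi_n:=\tanh\Big(\int_1^2\sigma_n\,\mathrm dW\Big),\qquad Y:=N\xi_N .$$
Thus $|Y|\le N$ and $\mathbb E[Y\mid\mathcal F_1]=0$.

A drift $q\in\mathcal Q$ satisfies $|q|\le4$, so it shifts $\int\sigma_n\,\mathrm dW$ by at most $4/n$. As $\tanh$ is odd and $1$-Lipschitz, $G^0_{1:2}(\xi_n)\le4/n$. Theorem 7, applied to the bounded variable $\xi_n$, gives $V_1=n\,G^0_{1:2}(\xi_n)\le4$ on $\{N=n\}$. This proves the first inequality.

Now fix a partition $\mathcal P\ni1$. For $t_i\ge1$ we have $v_{n,i}:=\int_{t_i}^{t_{i+1}}\sigma_n^2\to\Delta t_i$ as $n\to\infty$. For large $n$, use the drift $\sigma_n\sqrt{2b_i/v_{n,i}}$ on the $i$-th interval. Its entropy on that interval is $b_i$. Altogether it shifts $\int\sigma_n\,\mathrm dW$ by
$$m_n:=\sum_{t_i\ge1}\sqrt{2b_iv_{n,i}}\longrightarrow4 .$$
By (3), $V_1^{\mathcal P}\ge n\,\mathbb E\tanh(\Gamma+m_n)$ on $\{N=n\}$, where $\Gamma$ is standard normal. Moreover,
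$$\mathbb E\tanh(\Gamma+4)\ge P(\Gamma>-2)\tanh2-P(\Gamma\le-2)>0.9 .$$
Since $V_1^{\mathcal P}\ge0$, it follows that $V_1^{\mathcal P}\ge0.9\,N-C_{\mathcal P}$ for a constant $C_{\mathcal P}$.

As in the proof of Theorem 14, this gives $\theta^{\mathcal P}\ge0.9$ on $(0,1]$. Hence $\theta^Y\ge0.9$ there, and $q=0$ in (11) yields $V_0\ge0.9\cdot8>7$. □

## 5 The control problem

Let $X$ and $c$ be as in Theorem 14, with $a:=a(c)<\infty$. Let $A\subset\mathbb R^d$ be compact, let $k\colon\mathbb R^d\times A\to\mathbb R$ be bounded and continuous, and let $\Psi$ be Borel with at most quadratic growth.

We use the weak formulation. A control is a predictable $A$-valued process $\alpha$. Under its Girsanov measure $P^\alpha$, the process $W^\alpha:=W-\int\alpha\,\mathrm dt$ is a Brownian motion, and
$$\mathrm dX_t=\big(\alpha_t-\nabla U(X_t)\big)\mathrm dt+\mathrm dW_t^\alpha .$$
The objective is
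$$J(\alpha):=\mathrm{nEV@R}^{0:T}\Big(Y+\int_0^Tk(X_t,\alpha_t)\,\mathrm dt\Big),\qquad Y:=\int_0^Tc(X_t)\,\mathrm dt+\Psi(X_T),$$
where the nested risk is computed under $P^\alpha$. Put $\mathcal H(y,z):=\min_{\alpha\in A}\{k(y,\alpha)+\alpha\cdot z\}$.

**Theorem 18** (Optimal value and verification). *In this setting an optimal control exists, and $\min_\alpha J(\alpha)=\bar V_0$, where*
$$\bar V_t=Y+\int_t^T\big(\mathcal H(X_s,\bar Z_s)+g_a(s,\bar Z_s)\big)\mathrm ds-\int_t^T\bar Z_s\cdot\mathrm dW_s.\tag{15}$$
*Suppose further that $v\in C^{1,2}([0,T]\times\mathbb R^d)$ and its gradient have polynomial growth, and that*
$$\partial_tv+\tfrac12\Delta v-\nabla U\cdot\nabla v+c+\mathcal H(y,\nabla v)+g_a(t,\nabla v)=0,\qquad v(T,\cdot)=\Psi.\tag{16}$$
*Then the optimal value is $v(0,x)$.*

*Proof.* The process $W^\alpha$ has the representation property under $P^\alpha$, so Theorem 7 holds under this measure. The conditional densities between $P$ and $P^\alpha$, in either direction, have bounded moments of every order. By Hölder's inequality, tail scales and the space $E$ are therefore the same under both measures.

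The function $w$ is bounded below and $U(y)\ge C^{-1}|y|^{m+1}-C$. By (14), it follows that $\Psi(X_T)\in E$. The proof of Theorem 14 now shows that the total cost has local tail scale $a$ under every $P^\alpha$.

Let $(V^\alpha,Z^\alpha)$ solve, under $P$, the backward equation with terminal value $Y$ and driver
$$k(X_s,\alpha_s)+\alpha_s\cdot z+g_a(s,z).$$
Since $Y$ has moments of all orders, so does this solution (El Karoui et al., 1997, Theorem 5.1). It is therefore square integrable under $P^\alpha$ as well. The process $V_t^\alpha+\int_0^tk(X_s,\alpha_s)\,\mathrm ds$ solves (12) for the total cost with the Brownian motion $W^\alpha$. Hence $J(\alpha)=V_0^\alpha$.

The comparison theorem gives $V_0^\alpha\ge\bar V_0$. Equality holds when $\alpha_s$ is a measurable minimizer in $\mathcal H(X_s,\bar Z_s)$.

Finally, if $v$ is as stated, Itô's formula shows that the pair $\big(v(t,X_t)+\int_0^tc(X_s)\,\mathrm ds,\ \nabla v(t,X_t)\big)$ is a square integrable solution of (15). Uniqueness gives $\bar V_0=v(0,x)$. □

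For $a=0$, (16) has the form of the equation of Pichler and Schlotter (2020). Their growth assumptions exclude the present models. For $a>0$ the equation differs from theirs wherever $|\nabla v|<a\sqrt{2\beta}$, including regions in which the cost is smooth or zero.

## 6 Summary

In a Brownian filtration, formula (11) gives the nested Entropic Value-at-Risk of every loss in $\mathcal L$ for which it is finite. A single process, the local tail scale, accounts for the whole difference from the g-expectation with driver $\sqrt{2\beta}\,|z|$.

This process vanishes on the entropic space and under the growth condition of Proposition 10. For the running costs of Theorem 14 it equals the relative form bound, which then enters the Hamilton–Jacobi–Bellman equation. Outside the entropic space, neither truncation of the loss nor time consistency can be taken for granted.

## A Appendix

### Proof of Lemma 13

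Assumption 12 implies $e^{-U}\in L^2$ and $|z|^{2m}\le C(1+|\nabla U(z)|^2)$. Since $m>1$, for every $\delta>0$ there is a constant $C_\delta$ with
$$|z|^2+|U(z)|+|\Delta U(z)|\le\delta|\nabla U(z)|^2+C_\delta.\tag{17}$$

*Proof of* (i). Suppose that $f(y)<\infty$ for some $y$. We show that $a(c)\le\lambda$. Following Donsker and Varadhan (1975), we compare $X$ with stationary diffusions.

By (14), $X_\eta$ has the density
$$p_\eta(z)=(2\pi\eta)^{-d/2}\exp\Big(U(y)-U(z)-\frac{|z-y|^2}{2\eta}\Big)\;\mathbb E\Big[e^{-\int_0^\eta w(B_t)\mathrm dt}\;\Big|\;B_\eta=z\Big].$$
For $\eta\le1$, Jensen's inequality for the Brownian bridge bounds the last factor from below by $\exp(-C\eta(1+|z|^{2m}))$, with $C$ independent of $\eta$. Given $\delta>0$, we can therefore use (17) to fix $\eta\le h/2$ such that
$$-\log p_\eta(z)\le\delta|\nabla U(z)|^2+C_\delta\qquad\text{for all }z.\tag{18}$$

Let $\varphi_0\in C_c^\infty$ with $\int\varphi_0^2=1$. Let $\gamma$ be the standard normal density, and put $\varphi:=\sqrt{(\varphi_0^2+\gamma)/2}$. The field $\nabla\log\varphi$ is smooth, and it is linear outside a compact set. The diffusion with this drift, unit volatility and initial density $\varphi^2$ is stationary.

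By Girsanov's theorem, the relative entropy of its law on $[0,h/2]$ with respect to the law of $(X_{\eta+t})_{t\le h/2}$ is
$$H=\int\varphi^2\log\frac{\varphi^2}{p_\eta}+\frac h4\int|\nabla\varphi+\varphi\nabla U|^2 .$$
After an integration by parts, the second term equals $\frac h2\int\big(\frac12|\nabla\varphi|^2+w\varphi^2\big)$. The Euclidean logarithmic Sobolev inequality gives
$$\int\varphi^2\log\varphi^2\le\delta\int|\nabla\varphi|^2+C_\delta .$$
Given $\varepsilon>0$, we choose $\delta$ small and combine this with (17) and (18) to obtain
$$H\le\frac h2(1+\varepsilon)\,\mathcal N(\varphi)+C_\varepsilon,$$
with $C_\varepsilon$ independent of $\varphi_0$.

Stationarity, the entropy inequality and $c\ge0$ give
$$\frac h{2\lambda}\int c\,\varphi^2\le H+\log f(y).$$
Moreover, $\varphi^2\ge\varphi_0^2/2$ and $\mathcal N(\varphi)\le\frac12\mathcal N(\varphi_0)+\frac12\mathcal N(\sqrt\gamma)$. Consequently,
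$$\int c\,\varphi_0^2\le\lambda(1+\varepsilon)\,\mathcal N(\varphi_0)+C_\varepsilon'.$$
Thus $a(c)\le\lambda(1+\varepsilon)$ for every $\varepsilon>0$, which proves (i).

*Proof of* (ii). Let $\lambda>a(c)$. By the definition of $a(c)$ and by (17),
$$\int\Big(\frac12|\nabla\varphi|^2+\big(w-\frac c\lambda\big)\varphi^2\Big)\ge-C\int\varphi^2,\qquad\varphi\in C_c^\infty.$$
The potentials $w-(c\wedge n)/\lambda$ are locally bounded and bounded below. Hence the operators
$$H_n:=-\tfrac12\Delta+w-(c\wedge n)/\lambda$$
are essentially self-adjoint on $C_c^\infty$, and $H_n\ge-C$ uniformly in $n$.

Define $f_n$ like $f$, with $c\wedge n$ in place of $c$. By (14) and the Feynman–Kac formula, $e^{-U}f_n=e^{-hH_n}e^{-U}$ almost everywhere. Monotone convergence gives
$$\|e^{-U}f\|_2\le e^{Ch}\|e^{-U}\|_2<\infty.$$
So $f$ is integrable over almost every sphere centered at $y$. Choose such a sphere $\Sigma$ so small that $c$ is bounded on the enclosed ball, and let $\varsigma$ be its hitting time.

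Up to time $\varsigma\wedge h$ the density (14) is bounded. Brownian motion started at $y$ hits $\Sigma$ with the uniform distribution $\nu$. The strong Markov property and $c\ge0$ therefore give
$$f(y)\le C\Big(1+\mathbb E_y\big[f(X_\varsigma)\mathbb 1_{\{\varsigma\le h\}}\big]\Big)\le C\Big(1+\int_\Sigma f\,\mathrm d\nu\Big)<\infty.\qquad\square$$
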